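# Why Can No Convex Function Beat the Best Catoni Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask: *how much machinery does it take to find the tightest bound that the generic PAC-Bayes theorem can give?* Foong, Bruinsma, Burt and Turner (2021) used convex duality to prove that, once the dataset is fixed, no convex function improves on the best Catoni bound. We prove their theorem in full with the binomial theorem and one application of Jensen's inequality to a finite sum. The key observation is that the best Catoni function is a log-likelihood ratio between two binomial distributions. As a by-product, we answer the first part of their Open Problem 1 in the negative.

## 1 Introduction

The generic PAC-Bayes theorem (Germain et al., 2009; Bégin et al., 2016) turns any convex function $\Delta$ into a generalisation bound. The main theorem of Foong et al. (2021, Theorem 4) says how much this freedom is worth: for a fixed dataset and posterior, the one-parameter family of Catoni (2007) already does as well as any $\Delta$. Their proof uses convex conjugation to build a majorant of $\Delta$ on the whole unit square. We take up two questions. *First, can the theorem be proved directly? Second, does a direct proof tell us anything about the case where $\Delta$ is chosen before the data are seen?*

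In Section 3 we give a direct proof (Theorem 2). The bound produced by $\Delta$ is a supremum over risks that satisfy a constraint, so to bound it from below we need only one such risk. Changing the parameter of the binomial distribution shows that the value of the best Catoni bound is one. The proof uses no conjugates, subgradients or auxiliary lemmas.

Section 4 is not needed for the main theorem. There we show that the slack in the new proof cannot always be made small for two datasets at once (Proposition 1).

## 2 Background and Related Work

Let $S\sim D^N$ be a dataset of $N\ge1$ points, and let the loss take values in $[0,1]$. For a distribution $Q$ over hypotheses, $\overline R_S(Q)$ and $\overline R_D(Q)$ denote the empirical and generalisation risks averaged over $Q$. Write

$$
b_r(k):=\binom Nk r^k(1-r)^{N-k},\qquad \mathrm{kl}(q,r):=q\log\frac qr+(1-q)\log\frac{1-q}{1-r},
$$

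with the usual conventions $0^0=1$, $0\log0=0$ and $0\cdot\infty=0$. Let $\mathcal C$ be the class of proper, convex, lower semicontinuous functions of two real variables with values in $\mathbb R\cup\{+\infty\}$. Only their values on $[0,1]^2$ matter. For $\Delta\in\mathcal C$, put

$$
\mathcal I_\Delta:=\sup_{r\in[0,1]}\ \sum_{k=0}^N b_r(k)\,e^{N\Delta(k/N,\,r)}\in(0,\infty].\tag{1}
$$

**PAC-Bayes Bounds.** The next result explains the quantities we study. None of our proofs relies on it.

**Theorem 1** (Generic PAC-Bayes theorem; Germain et al., 2009; Bégin et al., 2016). *Let $P$ be a prior, $\delta\in(0,1)$ and $\Delta\in\mathcal C$, all independent of $S$. With probability at least $1-\delta$, every $Q$ satisfies*

$$
\Delta\big(\overline R_S(Q),\overline R_D(Q)\big)\le\tfrac1N\big(\mathrm{KL}(Q\|P)+\log\tfrac1\delta+\log\mathcal I_\Delta\big).
$$

The choice $\Delta=\mathrm{kl}$ leads to the *PAC-Bayes-kl bound* (Langford and Seeger, 2001; Maurer, 2004). The *Catoni bounds* come from

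$$
C_\beta(x,r):=-\log(1-r+re^{-\beta})-\beta x,\qquad\beta>0.
$$

This function is affine in $x$ and strictly increasing in $r$.

**How Has Optimality Been Proved?** Germain et al. (2009, Proposition 2.1) related the best Catoni function to $\mathrm{kl}$. Rodríguez-Gálvez et al. (2024) rederived that relation from the variational formula of Donsker and Varadhan (1975). These arguments concern the Catoni family only.

The comparison with an arbitrary $\Delta$ is due to Foong et al. (2021). They expand $\Delta$ as a double conjugate in both variables and exchange a supremum with an expectation. They then define a majorant of $\Delta$ through its conjugate, and identify it as $\mathrm{kl}$ plus a constant. The argument invokes the biconjugation theorem three times and draws on four appendix lemmas. Hellström and Guedj (2024) extended the result beyond bounded losses, with the convex conjugate of a cumulant-generating function in the role of $\mathrm{kl}$. We know of no earlier proof that avoids conjugation.

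**What We Borrow.** Tilting a distribution so that its mean moves to a prescribed point goes back to Cramér (1938). Following a change of measure by Jensen's inequality is the usual proof of the Donsker–Varadhan inequality. The value of $\beta$ below, the identity $\mathcal I_{C_\beta}=1$ and the limit at zero empirical risk are also known (Catoni, 2007; Germain et al., 2009; Foong et al., 2021, Appendix E). Each of these three takes one line, and we verify them where they occur. Our contribution is the observation that a single tilt replaces the entire duality argument.

## 3 Finding the Tightest Bound by a Change of Measure

The dataset, prior, posterior and confidence level enter the bound through two numbers:

$$
q:=\overline R_S(Q)\in[0,1],\qquad\alpha:=\tfrac1N\big(\mathrm{KL}(Q\|P)+\log\tfrac1\delta\big)>0.
$$

Theorem 1 bounds $\overline R_D(Q)$ by

$$
\overline p_\Delta:=\sup\big\{r\in[0,1]:\Delta(q,r)\le\alpha+\tfrac1N\log\mathcal I_\Delta\big\},\tag{2}
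$$

where $\sup\varnothing=1$. If $\mathcal I_\Delta=\infty$, every $r$ qualifies and $\overline p_\Delta=1$. We compare this with what Foong et al. call the *conjectured PAC-Bayes-kl bound*,

$$
\underline p:=\sup\{r\in[0,1]:\mathrm{kl}(q,r)\le\alpha\}.
$$

**Theorem 2** (Foong et al., 2021, Theorem 4 and Remark 2). *Let $q\in[0,1]$, $\alpha\in(0,\infty)$ and $\Delta\in\mathcal C$. If $q>0$, there is a $\beta\in(0,\infty)$, not depending on $\Delta$, such that*

$$
\overline p_\Delta\ \ge\ \underline p\ =\ \overline p_{C_\beta}.
$$

*If $q=0$, then $\overline p_\Delta\ge\underline p=\lim_{\beta\to\infty}\overline p_{C_\beta}$.*

**Remark 1.** The proof needs only that the one function $x\mapsto\Delta(x,\underline p)$ is convex on $[0,1]$. Joint convexity and lower semicontinuity play no part.

When $S$ is random, Theorem 2 applies to each realisation with $\alpha<\infty$, and $\overline p_\Delta=\underline p=1$ on the others. Averaging recovers its principal consequence.

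**Corollary 1** (Foong et al., 2021, Corollary 3). *Every data distribution, prior and learning algorithm satisfies $\inf_{\Delta\in\mathcal C}\mathbb E[\overline p_\Delta]\ge\mathbb E[\underline p]$. Equality holds if $(q,\alpha)$ is almost surely constant.*

*Proof of Theorem 2.* Write $p=\underline p$. To obtain $\overline p_\Delta\ge p$, it suffices to show that

$$
\mathcal I_\Delta\ \ge\ e^{N(\Delta(q,p)-\alpha)},\tag{3}
$$

since this says that $p$ belongs to the set in (2). For the Catoni bounds, the binomial theorem gives $\sum_k b_r(k)e^{-\beta k}=(1-r+re^{-\beta})^N$. Hence $\mathcal I_{C_\beta}=1$ and $\overline p_{C_\beta}=\sup\{r\in[0,1]:C_\beta(q,r)\le\alpha\}$.

**Catoni's function as a likelihood ratio:** Suppose that $0<q<1$. On $[q,1)$, the function $\mathrm{kl}(q,\cdot)$ increases continuously from $0$ to $\infty$, so $q<p<1$ and $\mathrm{kl}(q,p)=\alpha$. Take $\beta=\log\frac{p(1-q)}{q(1-p)}>0$. Then $1-p+pe^{-\beta}=\frac{1-p}{1-q}$, and so

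$$
C_\beta(x,p)=x\log\frac qp+(1-x)\log\frac{1-q}{1-p}.\tag{4}
$$

At $x=q$, this reads $C_\beta(q,p)=\alpha$. Since $C_\beta(q,\cdot)$ is strictly increasing, $\overline p_{C_\beta}=p$.

**Jensen's inequality:** At $x=k/N$, (4) reads $b_p(k)=b_q(k)\,e^{-NC_\beta(k/N,\,p)}$. The function $f(x):=e^{N(\Delta(x,p)-C_\beta(x,p))}\in(0,\infty]$ is convex, because $C_\beta(\cdot,p)$ is affine. The mean of $k/N$ under $b_q$ is $q$. Therefore

$$
\mathcal I_\Delta\ \ge\ \sum_{k=0}^N b_p(k)\,e^{N\Delta(k/N,\,p)}\ =\ \sum_{k=0}^N b_q(k)\,f(k/N)\ \ge\ f(q)\ =\ e^{N(\Delta(q,p)-\alpha)},\tag{5}
$$

which is (3).

**Endpoints:** If $q=0$, then $p=1-e^{-\alpha}$ and $b_p(0)=e^{-N\alpha}$. If $q=1$, then $p=1$ and $b_p(N)=1\ge e^{-N\alpha}$. In either case, the single term of (1) with $r=p$ and $k=Nq$ gives (3). For $q=0$, solving $C_\beta(0,r)\le\alpha$ gives $\overline p_{C_\beta}=\min\{1,\,p/(1-e^{-\beta})\}$, which tends to $p$ as $\beta\to\infty$. For $q=1$, we have $C_\beta(1,1)=0\le\alpha$, so $\overline p_{C_\beta}=1=p$ for every $\beta>0$. ∎

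## 4 Measuring the Slack for Random Datasets

*Can one $\Delta$, fixed in advance, always attain the lower bound in Corollary 1?* This is the first part of Open Problem 1 of Foong et al. (2021).

The chain (5) points to the answer. When $\mathcal I_\Delta<\infty$, strict convexity of the exponential shows that equality requires $f(k/N)$ to be constant in $k$. The weights $b_p(k)e^{N\Delta(k/N,p)}$ must then be proportional to $b_q(k)$. For a given $p$, this can hold for only one $q$. We make this quantitative by the standard two-point argument from minimax theory (Tsybakov, 2009, Chapter 2). We use Pinsker's inequality in the form

$$
\mathrm{KL}(\nu\|\mu)\ge2(\mathbb E_\nu g-\mathbb E_\mu g)^2,
$$

valid for probability distributions $\mu,\nu$ and any $[0,1]$-valued function $g$ (Tsybakov, 2009, Lemma 2.5).

**Proposition 1.** *For every $N\ge1$ and $\delta\in(0,1)$, there are a learning problem, a prior and a learning algorithm for which $\inf_{\Delta\in\mathcal C}\mathbb E[\overline p_\Delta]>\mathbb E[\underline p]$.*

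*Proof.* **Construction:** Let $q_1=\frac14$ and $q_2=\frac34$. Choose $p\in(\frac34,1)$ close enough to $1$ that, with $\alpha_i:=\mathrm{kl}(q_i,p)$,

$$
K_i:=N\alpha_i-\log\tfrac1\delta\ \ge\ \log2\qquad(i=1,2).
$$

Let the input $x$ be uniform on $\{1,2\}$, let the label be $y=0$, and use the loss $|h(x)-y|$ on the output space $[0,1]$. The hypotheses are the constants $h_1\equiv q_1$, $h_2\equiv q_2$ and $h_3\equiv1$. The prior puts mass $e^{-K_i}$ on $h_i$ for $i=1,2$ and the remainder on $h_3$. The algorithm returns the point mass at $h_i$, where $i$ is the first input in $S$. Then $(q,\alpha)$ equals each $(q_i,\alpha_i)$ with probability $\frac12$, and $\underline p=p$ in both cases.

**Slack at one of the two risks:** Let $\Delta\in\mathcal C$ have $\mathcal I_\Delta<\infty$. Adding a constant to $\Delta$ leaves (2) unchanged, so assume $\mathcal I_\Delta=1$. The positive weights $b_p(k)e^{N\Delta(k/N,p)}$ then sum to at most $1$. Normalising them gives a distribution $\mu$ with $N\Delta(k/N,p)\le\log\frac{\mu(k)}{b_p(k)}$. By Jensen's inequality and the identity $\mathrm{KL}(b_{q_i}\|b_p)=N\alpha_i$,

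$$
N\Delta(q_i,p)\ \le\ \sum_{k=0}^N b_{q_i}(k)\log\frac{\mu(k)}{b_p(k)}\ =\ N\alpha_i-\mathrm{KL}(b_{q_i}\|\mu).
$$

The mean of $k/N$ under $\mu$ is at distance at least $\frac14$ from some $q_i$. For that $i$, Pinsker's inequality gives $\Delta(q_i,p)\le\alpha_i-\varepsilon$, where $\varepsilon:=\frac1{8N}$.

**Conclusion:** Put $r=\frac{1+p}2$, $M=\max_j\mathrm{kl}(q_j,r)$ and $t=\frac{\varepsilon}{\varepsilon+M}$. None of these depends on $\Delta$. Apply (3) with empirical risk $q_i$ and $\alpha=\mathrm{kl}(q_i,r)$, for which the conjectured bound is $r$. This gives $\Delta(q_i,r)\le M$. By convexity in the second argument,

$$
\Delta\big(q_i,(1-t)p+tr\big)\ \le\ (1-t)(\alpha_i-\varepsilon)+tM\ =\ (1-t)\alpha_i\ \le\ \alpha_i.
$$

Thus $\overline p_\Delta\ge p+t(r-p)$ with probability at least $\frac12$, while $\overline p_\Delta\ge p$ always holds by Theorem 2. Hence

$$
\mathbb E[\overline p_\Delta]\ \ge\ p+\tfrac12t(r-p).
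$$

The same inequality holds if $\mathcal I_\Delta=\infty$, since then $\overline p_\Delta=1$. Its right-hand side exceeds $p=\mathbb E[\underline p]$ and is independent of $\Delta$. ∎

## 5 Conclusions, Open Problems, and Limitations

The best Catoni function is the log-likelihood ratio, per datapoint, that moves the binomial parameter from $\underline p$ to the empirical risk. After that change of measure, Jensen's inequality shows that no convex function does better. The slack in the same inequality shows that, for random datasets, the expected conjectured PAC-Bayes-kl bound can be out of reach even in the limit. The second part of the question of Foong et al. remains, and can be put as follows.

**Open Problem 1.** *For given $N$ and $\delta$, how large can $\inf_{\Delta\in\mathcal C}\mathbb E[\overline p_\Delta]-\mathbb E[\underline p]$ be?*

**Limitations.** Our results concern only bounds of the form (2), for i.i.d. data and bounded losses. The example in Proposition 1 is artificial, and we have not optimised its gap. It also does not decide whether $\underline p$ is a valid generalisation bound (Langford, 2002, Problem 6.1.2), which might still be established by some route other than Theorem 1.
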